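# Exhaustive search is optimal for the best linear combination of binary classifiers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the time needed to find the weighted vote of $m$ given binary classifiers that makes the fewest errors on $n$ examples. Listing all votes takes time $(n/m)^{(1+o(1))m}$. Under the strong exponential time hypothesis, we prove that this exponent is optimal, leading constant included, throughout the range $m\ll n\le 2^{o(m)}$. For complete truth tables the complexity is $2^{\Theta(m^2)}$ under the exponential time hypothesis, so it is not polynomial in the size of the table. For every fixed number $m\ge3$ of real-valued classifiers, the strong hypothesis gives the lower bound $n^{m-1-o(1)}$, which matches the classical algorithm. We also give a $(1+\varepsilon)$-approximation in time $(22/\varepsilon)^m$, up to a polynomial factor, whose exponent is optimal for small $\varepsilon$. Finally, deciding whether a prescribed decision depends on the convex loss also has complexity $2^{\Theta(m^2)}$.

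## 1. Introduction

Boosting, stacking and weighted voting all end with a choice of weights. Classifiers $h_1,\dots,h_m$ are available, and one wants $\operatorname{sign}\sum_j\beta_jh_j$ to make few errors. In practice the number of errors is replaced by a convex risk [4], whose minimizer need not be the best vote.

Brossier and Lafitte [5] study this choice through the *truth table*, which groups the examples into $2^m$ classes according to which classifiers are correct. They analyze the convexified risk for three classifiers and show that its decisions can change with the loss. They also suggest that the table makes the $0/1$ risk tractable, and they leave the characterization of data quality for further work. We address both points for general $m$.

Minimizing the number of errors is the densest hemisphere problem of Johnson and Preparata [18]. They proved it NP-hard and solved it in time $O(n^{m-1}\log n)$ for fixed $m$. The logarithm can be removed for $m\ge3$ [10]. Approximation is also hard, even with binary features [15].

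Much less is known about the exponent. For real features, time $n^{\Omega(m)}$ is necessary under the exponential time hypothesis (ETH) [14]. The $k$-SUM conjecture gives an exponent of about $m/2$ [11, 20]. The full exponent $m-1$ was obtained in [20] by assuming the same bound for affine degeneracy testing, a closely related geometric problem. These results use features with many values. For binary classifiers we know of no earlier bound that matches exhaustive search.

Our results use ETH and its strong form, SETH:

- **Binary classifiers.** Under SETH, the best running time is $(n/m)^{(1\pm o(1))m}$ when $n/m\to\infty$ and $\log n=o(m)$ (Theorem 4.2 and Corollary 4.3).
- **Complete truth tables.** Under ETH, the best running time is $2^{\Theta(m^2)}$ (Corollary 4.3).
- **Approximation.** A factor $1+\varepsilon$ is reached in time $(22/\varepsilon)^m$, up to a polynomial factor. Under SETH the exponent is optimal for small $\varepsilon$ (Section 4.3).
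- **Fixed dimension.** Under SETH, the best affine classifier of $n$ labeled points in $\mathbb R^d$ requires time $n^{d-o(1)}$, for every $d\ge2$ (Theorem 5.1).
- **Data quality.** Dependence on the loss can be decided in time $2^{O(m^2)}$. Under ETH this is optimal for a prescribed column of the table (Theorem 6.2).

Storing many Boolean variables in one integer is a familiar device [1, 21], as is replacing an equation by two inequalities [2]. The difficulty is to lose nothing in the exponent. If each weight has $q$ possible values, a general constraint on $k$ weights costs $q^k$ examples, and we can afford only $q^{1+o(1)}$. We arrange the variables so that every clause can be read from a *single sum* of weights, while almost every bit of every weight holds a different variable.

Section 2 sets up the problem. Section 3 gives this arrangement of the variables, and Section 4 turns it into a truth table. Section 5 treats a fixed number of real-valued classifiers. Section 6 concerns convex losses. Two proofs are postponed to the appendices.

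## 2. Votes and truth tables

### 2.1. Notations

An example $(x,y)$ with $y=\pm1$ is represented by its *column* $g=(yh_1(x),\dots,yh_m(x))\in\{\pm1\}^m$. We identify an example with its column.

**Definition 2.1 (truth table and optimal vote).** The truth table gives the number $\nu(g)$ of examples in each column. We put
$$n=\sum_g\nu(g),\qquad E(\beta)=\sum_{g:\ \beta\cdot g\le0}\nu(g),\qquad \mathrm{opt}=\min_{\beta\in\mathbb R^m}E(\beta).$$
The *optimal vote problem* asks, given the examples and an integer $\tau$, whether $\mathrm{opt}\le\tau$.

Ties count as errors. A small perturbation of $\beta$ creates no new error, so the minimum is attained by a vote without ties. The same definitions apply to real-valued classifiers, with $g\in\mathbb R^m$.

### 2.2. The cost of exhaustive search

**Proposition 2.2 (classical).** For $n\ge m$, an optimal vote can be found in time $(en/m)^m$, up to a factor polynomial in the input size. For binary classifiers, the same holds with $2^{m^2}$ in place of $(en/m)^m$.

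*Proof.* The hyperplanes $\beta\cdot g=0$ define at most $2\sum_{j<m}\binom{n-1}{j}\le2(en/m)^m$ open cells [8]. Insert the hyperplanes one at a time, and use linear programming to decide which cells each one splits. Then evaluate $E$ on every cell. In the binary case there are at most $2^{m-1}$ distinct hyperplanes. ∎

### 2.3. The complexity hypotheses

Let $s_k$ be the infimum of the numbers $s$ such that satisfiability of $k$-CNF formulas on $N$ variables can be decided in time $O(2^{sN})$. Put $s_\infty=\sup_ks_k$. ETH is equivalent to $s_\infty>0$, and SETH states that $s_\infty=1$ [16, 17].

Algorithms may be randomized with bounded error. Our reductions are deterministic, so the lower bounds also hold with deterministic algorithms and hypotheses.

We use the **sparsification lemma** [17]. For all $k$ and $\gamma>0$ there is a constant $\Delta$ with the following property. In time $2^{\gamma N}\mathrm{poly}(N)$, a $k$-CNF formula on $N$ variables can be written as a disjunction of at most $2^{\gamma N}$ $k$-CNF formulas on the same variables, in each of which every variable occurs at most $\Delta$ times.

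## 3. Rewriting a formula as a system of sums

**Definition 3.1 (system of sums).** A system of sums with parameters $(d,L,k)$ has integer unknowns $a_1,\dots,a_d$ and constraints
$$\sum_{i\in I}a_i\in A,\qquad 1\le|I|\le k,\qquad A\subseteq\{0,\dots,2^L-1\}.$$
Each unknown has a designated constraint with $I=\{i\}$ and $A\ne\emptyset$, called its *domain*.

### 3.1. Introductory example with two unknowns

Split the binary expansions of two integers into three fields, separated by enough zeros to stop carries:

| | first field | second field | third field |
|---|---|---|---|
| $a_1$ | $U$ | $0$ | $X$ |
| $a_2$ | $0$ | $V$ | $Y$ |
| $a_1+a_2$ | $U$ | $V$ | $X+Y$ |

Any condition on $(U,V)$ is a condition on $a_1+a_2$. The third field may occupy almost all the bits. This sum does not reveal $X$ or $Y$, but their parts can be read from sums with other unknowns. The next lemma organizes this for all clauses at once.

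### 3.2. The general case

**Lemma 3.2 (packing).** Fix $k$, $\Delta$ and $\gamma\in(0,1)$, and let $d,L$ be sufficiently large. Consider a $k$-CNF formula with $N\le(1-\gamma)dL$ variables, each occurring at most $\Delta$ times. One can construct at most $2^{\gamma dL}$ systems of sums with parameters $(d,L,k)$ such that the formula is satisfiable if and only if one of them is solvable. Each system has at most $d+\Delta N$ constraints and is constructed in time $2^L\mathrm{poly}(dL)$.

*Proof.* Call two distinct variables neighbors if they share a clause. A variable has at most $D=k\Delta$ neighbors. Fix a power of two $\Gamma\ge2D/\gamma$. The constants $C,C'$ below depend only on $k,\Delta,\gamma$.

*A balanced coloring.* Give the variables uniform colors $\chi(v)\in[\Gamma]$ that are $(2D+2)$-wise independent. Random polynomials of degree at most $2D+1$ over a field of characteristic two provide such a family of colorings of polynomial size.

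Let $S(v)$ be the set of colors of the neighbors of $v$, and put
$$N_{S,c}=\#\{v:\ S(v)=S,\ \chi(v)=c\}.$$
Since $\chi(v)$ is independent of $S(v)$, the mean $\mu_S$ of $N_{S,c}$ does not depend on $c$. Moreover $\sum_S\mu_S=N/\Gamma$.

The indicators of two variables are independent when their closed neighborhoods are disjoint. Hence $\operatorname{Var}N_{S,c}\le(D+1)^2N$. By Chebyshev's inequality, some coloring in the family satisfies
$$N_{S,c}\le\mu_S+C\sqrt N\qquad\text{for all }S,c.$$
We find one by inspection.

*Exceptional variables.* Call $v$ exceptional if $\chi(v)\in S(v)$. As $|S(v)|\le D$, the number of exceptional variables is at most
$$DN/\Gamma+C'\sqrt N\le\gamma dL.$$
We enumerate their assignments, simplify the formula, and discard assignments that falsify a clause. Each remaining assignment gives one system.

*Placing the other variables.* Allocate $\rho=\lfloor d/\Gamma\rfloor$ unknowns to each color. For each $S\subseteq[\Gamma]$, reserve a field of $\lceil\max_cN_{S,c}/\rho\rceil$ bits, with $\lceil\log_2k\rceil$ guard bits above it. The fields have the same positions in all unknowns. Their total length is at most
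$$\frac N{\Gamma\rho}+\frac{C'\sqrt N}{\rho}+C'\le L$$
for large $d$ and $L$, because $N\le(1-\gamma)dL$ and $\Gamma\rho\ge d-\Gamma$.

Give each nonexceptional variable $v$ its own bit in field $S(v)$ of an unknown of color $\chi(v)$. The domain of an unknown requires all its unused bits to be zero. Values in the domains then correspond bijectively to assignments. Also,

> an unknown of color $c$ vanishes in every field $S$ that contains $c$.

*Reading a clause.* Consider a remaining clause, and let $I$ index the unknowns that store its variables. If $v,v'$ are two of these variables, then $\chi(v')\in S(v)$ and $\chi(v)\notin S(v)$. They are therefore stored in different unknowns, and the unknown storing $v'$ vanishes in field $S(v)$.

The guard bits prevent carries between fields. So field $S(v)$ of $\sum_{i\in I}a_i$ equals that of the unknown storing $v$. This holds for every variable of the clause. The clause is thus a constraint $\sum_{i\in I}a_i\in A$. ∎

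## 4. The optimal combination of binary classifiers

### 4.1. From a system of sums to a truth table

Binary features cannot supply numerical constants directly. We build the constants from the weights of about $2L$ additional classifiers, shared by all constraints.

**Lemma 4.1.** Consider a system of sums with parameters $(d,L,k)$ and $F$ constraints. Let $P$ be the sum of the sizes of their sets $A$, and let $t=\lceil\log_2(4L(k+1))\rceil$. One can construct a truth table with
$$d+2(L+t)+26\ \text{ classifiers}\qquad\text{and}\qquad O((L+t)P)\ \text{ examples}$$
such that the system is solvable if and only if $\mathrm{opt}\le P-F$. The construction takes time polynomial in $P,F,L,k$.

*Proof.* Single out one classifier. For a set $J$ of other classifiers, let $G(J)$ be the column equal to $+1$ on that classifier and on $J$, and to $-1$ elsewhere. After an invertible linear change of the weights,
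$$\beta\cdot G(J)=\theta+w(J),\qquad w(J)=\sum_{j\in J}w_j.$$

Single out a second classifier $*$, and write $w_*=-u$. For $*\notin J$, the *test* $T(J)$ consists of the two examples $G(J)$ and $-G(J\cup\{*\})$. It *passes* if both are correct, that is, if
$$0<\theta+w(J)<u.$$
A test that fails costs at least one error, and exactly one if $u>0$.

Put $h=L+t-1$. The remaining classifiers are:

- one for each unknown $i\in[d]$;
- two sets $Z,Z'$ of twelve classifiers each;
- classifiers $p_j,r_j$ for $0\le j\le h$, whose weights are denoted by the same letters.

The *auxiliary examples* are each repeated $P$ times. They consist of the tests
$$T(\emptyset),\quad T(Z'\cup\{p_0\}),\quad T(\{p_j,r_j\}),\quad T(Z\cup\{p_0,\dots,p_{j-1},r_j\})\qquad(0\le j\le h),$$
together with $G(\{*,z\})$ for $z\in Z$ and $-G(\{z'\})$ for $z'\in Z'$.

For every constraint $(I,A)$ and every $c\in A$, we add one *main test* $T(I\cup R(c))$, where
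$$R(c)=\{r_{t+j}:\ \text{bit $j$ of $c$ equals }1\}.$$
There are $P$ main tests.

*A solution gives a good vote.* Given a solution $(a_i)$, take $\theta=\frac12$ and $u=1$. Put weight $1$ on $Z$ and $-1$ on $Z'$, and set
$$p_j=-r_j=12\cdot2^j,\qquad w_i=12\cdot2^ta_i.$$
All auxiliary examples are correct, and exactly one main test passes for each constraint. Hence $E=P-F$.

*A good vote gives a solution.* Suppose $E(\beta)\le P-F$. Then every auxiliary example is correct. In particular $0<\theta<u$, so every test that passes satisfies $|w(J)|<u$.

The weights on $Z$ exceed $u-\theta$, and those on $Z'$ are less than $-\theta$. The auxiliary tests give
$$r_0<u-12(u-\theta),\qquad r_0<u-p_0<2u-12\theta.$$
Adding these inequalities shows that $r_0<-4u$.

Subtracting consecutive tests that contain $Z$ gives $|p_j+r_{j+1}-r_j|<2u$. With $|p_j+r_j|<u$, this yields $|r_{j+1}-2r_j|<3u$. Put $\Lambda=-2^{-h}r_h$. Downward induction on $j$ gives
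$$|r_j+\Lambda2^j|<3u\qquad(0\le j\le h).$$
The case $j=0$ shows that $\Lambda>u$. Therefore a main test that passes satisfies
$$|w(I)-\Lambda2^tc|<(1+3L)u\le4L\Lambda.\tag{4.1}$$

Since $2^t\ge8L$, at most one main test passes for each constraint. At least $F$ pass in total, so exactly one does. Let $a_i$ be the value passed in the domain of unknown $i$. If $c$ is the value passed for $(I,A)$, then (4.1) gives
$$2^t\Big|c-\sum_{i\in I}a_i\Big|<4L(k+1)\le2^t.$$
Thus $\sum_{i\in I}a_i=c\in A$. ∎

The number of classifiers can be increased at will by adding classifiers that belong to none of the sets $J$.

### 4.2. The lower bound

Call an integer sequence $b=b(m)$ a *growth rate* if it is computable in polynomial time, tends to infinity, and satisfies $b(m)\le m/4$ and $b(m+1)-b(m)\in\{0,1\}$ for large $m$.

**Theorem 4.2.** Let $b$ be a growth rate and $\lambda\ge0$. Suppose that the optimal vote problem for $m$ binary classifiers and at most $m2^b$ examples can be solved in time
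$$2^{(\lambda+o(1))\,b(m-2b)}.$$
Then $s_\infty\le\lambda$. In particular, SETH implies $\lambda\ge1$.

*Proof.* Write $\Phi(m)=b(m-2b)$, so that $\Phi(m+1)/\Phi(m)\to1$. Fix $k$ and $\gamma\in(0,1)$. Given a $k$-CNF formula on $N$ variables, take the least $m$ with $(1-\gamma)^3\Phi(m)\ge N$. Then
$$\Phi(m)=(1+o(1))(1-\gamma)^{-3}N.$$
Set $d=m-2b$ and $L=\lfloor(1-\gamma)b\rfloor$. For large $N$ we have $N\le(1-\gamma)dL$.

Apply the sparsification lemma and then Lemma 3.2. We obtain at most $2^{2\gamma\Phi(m)}$ systems of sums. Each has $P\le(d+\Delta N)2^L=O(dL2^L)$.

Lemma 4.1 converts each system into a table. For large $N$, it has
$$d+2(L+t)+26\le m\ \text{ classifiers},\qquad O(dL^22^L)\le m2^b\ \text{ examples}.$$
We complete the list to $m$ classifiers. Each table is built in time $2^{o(N)}$.

Run the assumed algorithm on all the tables, repeating it $O(N)$ times if it is randomized. This decides the formula in time $2^{(\lambda+2\gamma+o(1))\Phi(m)}$. Hence
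$$s_k\le\frac{\lambda+2\gamma}{(1-\gamma)^3}.$$
Let $\gamma\to0$ and take the supremum over $k$. ∎

**Corollary 4.3.**

(i) Let $b=o(m)$ be a growth rate and $n=m2^b$. The problem with at most $n$ examples is solvable in time $(n/m)^{(1+o(1))m}$. Under SETH, it is not solvable in time $(n/m)^{(1-\eta)m}$ for any $\eta>0$.

(ii) Suppose all $2^m$ entries of the table are given, as integers of $O(m)$ bits. The problem is solvable in time $2^{m^2+O(m)}$. Under ETH, it is not solvable in time $2^{o(m^2)}$. Under SETH, it is not solvable in time $2^{(1/8-\eta)m^2}$ for any $\eta>0$.

*Proof.* Combine Proposition 2.2 and Theorem 4.2. For (ii), take $b=\lfloor m/4\rfloor$ and note that writing the complete table takes time $2^{O(m)}$. ∎

For example, with $m^2$ examples the optimal time under SETH is $m^{(1\pm o(1))m}$.

### 4.3. Nearly optimal combinations

Any fixed relative accuracy can be reached in time polynomial in $n$ and $2^m$.

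**Proposition 4.4.** For $0<\varepsilon\le1$, a randomized algorithm finds $\beta$ with $E(\beta)\le(1+\varepsilon)\,\mathrm{opt}$, with probability at least $2/3$, in time $(22/\varepsilon)^m\,\mathrm{poly}(n,m)$.

The algorithm computes maximum margin votes on random subsamples. The proof, in Appendix A, uses the sampling method of [7, 13]. Related algorithms for linear programming with violations appear in [3, 19].

**Corollary 4.5.** Let $b$ be a growth rate with $b=o(m)$ and $b/\log m\to\infty$, and put $\varepsilon=1/(m2^{b+1})$. Under SETH, no $(1+\varepsilon)$-approximation runs in time $(1/\varepsilon)^{(1-\eta)m}\,\mathrm{poly}(n,m)$, for any $\eta>0$.

*Proof.* If $n\le m2^b$, then $\varepsilon\,\mathrm{opt}<1$ and the approximation is exact. Since $\log_2(1/\varepsilon)=(1+o(1))b$, Theorem 4.2 applies. ∎

## 5. The case of a fixed number of real-valued classifiers

When $m$ is fixed, we cannot spend any fraction of the weights on empty fields or auxiliary classifiers. Real features allow integer coefficients in the sums, and residues can then replace the fields. The Chinese remainder theorem was used in a different reduction from SETH in [6].

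**Theorem 5.1.** Fix $d\ge2$ and $\lambda\ge1$. Suppose that the optimal vote problem for $m=d+1$ classifiers, with integer values of $O(\log n)$ bits, can be solved in time $O(n^\lambda)$. Then $s_\infty\le\lambda/d$. In particular, SETH implies $\lambda\ge d$.

*Proof.* Fix $k$ and a positive integer $T$. Split the $N$ variables of a $k$-CNF formula into $dT$ blocks of at most $B=\lceil N/(dT)\rceil$ variables, indexed by $(i,j)\in[d]\times[T]$. For large $N$, a sieve finds distinct primes $q_{ij}\in[2^B,2^{B+1}]$.

Put $Q_i=\prod_jq_{ij}\le2^{N/d+2T}$. The domain of $a_i$ consists of the integers in $[0,Q_i)$ whose residue modulo each $q_{ij}$ is less than $2^B$. That residue encodes block $(i,j)$. By the Chinese remainder theorem, every assignment is encoded.

For a given clause, let $M_i$ be the product of the primes $q_{ij}$ whose blocks meet the clause. Put
$$M=\prod_iM_i\le2^{k(B+1)},\qquad \ell=(M/M_1,\dots,M/M_d).$$
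Then $\ell\cdot a\equiv(M/M_i)a_i\pmod{M_i}$, and $M/M_i$ is invertible modulo $M_i$. So $\ell\cdot a$ determines all the variables of the clause. The clause is therefore a constraint $\ell\cdot a\in A$, with $A\subseteq[0,dM\max_iQ_i)$.

The domains are constraints of the same form, with $\ell$ a coordinate vector. Let $F$ be the number of constraints. Their total number of allowed values is
$$P\le\mathrm{poly}(N)\,2^{(1+k/T)N/d}.$$

Set $\omega=1/(2+d\,2^{k(B+1)})$. For each constraint and each $c\in A$, create the two examples
$$(-c+\omega,\ \ell),\qquad(c+\omega,\ -\ell).$$
A vote $\beta=(\beta_0,w)$ is correct on both exactly when $|\ell\cdot w-c\beta_0|<\omega\beta_0$. This requires $\beta_0>0$, and it holds for at most one $c$ per constraint.

A solution $a$ gives $E(1,a)=P-F$. Conversely, suppose $E(\beta)\le P-F$. Then one pair is correct in every constraint, and we may normalize $\beta_0=1$. The domains provide integers $a_i$ with $|w_i-a_i|<\omega$. For every other constraint, the corresponding $c\in A$ satisfies
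$$|\ell\cdot a-c|<\omega(1+\|\ell\|_1)\le1.$$
Thus $\ell\cdot a=c$, and the formula is satisfiable.

There are $n=2P\ge2^{N/d}$ examples. After multiplication by $1/\omega$, their entries are integers of $O(\log n)$ bits. They are constructed in time $\mathrm{poly}(N)2^{(1+k/T)N/d}$. Hence $s_k\le(1+k/T)\lambda/d$, and we let $T\to\infty$. ∎

**Remark 5.2 (affine classifiers).** The sum of the last $d$ coordinates is nonzero on every example above. Take it as the first coordinate of a new coordinate system, and divide each example by its absolute value. The examples become $y(1,x)$ with $y=\pm1$ and $x\in\mathbb Q^d$. So the bound holds for the best affine classifier in $\mathbb R^d$, and matches the $O(n^d)$ algorithm [10].

**Remark 5.3 (Tukey depth).** The number $\mathrm{opt}$ is the Tukey depth of the origin among the columns. Under SETH, computing the depth of a point in $\mathbb R^{d+1}$ thus also requires time $n^{d-o(1)}$.

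## 6. Frontiers and the quality of the data

### 6.1. The votes produced by convex losses

Call a loss $\phi$ *admissible* if it is positive, $C^1$ and strictly convex, with $\phi'<0$. These are the positive regularly classification calibrated functions of [5].

Assume that all entries of the table are positive. The risk $\sum_g\nu(g)\phi(\beta\cdot g)$ is then strictly convex and coercive, so it has a unique minimizer $\beta_\phi$.

Call a column $g$ *contested* if $\beta_\phi\cdot g$ takes both signs as $\phi$ varies. The data are of poor quality in the sense of [5] when some column is contested.

The following criterion is the analogue of the efficiency tests of portfolio theory [9, 22].

**Lemma 6.1.** A vector $\beta$ equals $\beta_\phi$ for some admissible $\phi$ if and only if there are numbers $\psi_g>0$ such that
$$\sum_g\nu(g)\psi_g\,g=0,\qquad \operatorname{sign}(\psi_g-\psi_{g'})=\operatorname{sign}(\beta\cdot g'-\beta\cdot g)\quad\text{for all }g,g',$$
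where $\operatorname{sign}0=0$.

*Proof.* For necessity, take $\psi_g=-\phi'(\beta\cdot g)$ in the Euler equations.

Conversely, choose a continuous, positive, strictly decreasing function $\psi$, integrable at $+\infty$, with $\psi(\beta\cdot g)=\psi_g$. Then $\phi(z)=\int_z^\infty\psi$ is admissible, and $\beta$ solves its Euler equations. ∎

### 6.2. Deciding whether a column is contested

**Theorem 6.2.** Consider tables whose entries are positive integers of $O(m)$ bits.

(i) All contested columns can be listed in time $2^{O(m^2)}$.

(ii) Under ETH, no algorithm decides in time $2^{o(m^2)}$ whether a prescribed column is contested.

*Proof of (i).* The hyperplanes $\beta\cdot(g-g')=0$ number at most $3^m$. Their arrangement has $2^{O(m^2)}$ faces of all dimensions, which can be listed as in Proposition 2.2.

On each face, Lemma 6.1 is a fixed linear feasibility problem in $(\psi_g)$. The signs of $\beta\cdot g$ are also fixed on each face, as one sees by taking $g'=-g$. It remains to compare these signs over the feasible faces. ∎

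Part (ii) is proved in Appendix B.

## 7. Conclusions and perspectives

The truth table removes the dependence on the number of examples, but under ETH it does not give an algorithm polynomial in its own size. More precisely:

- under SETH, exhaustive search has the optimal exponent for binary classifiers when $m\ll n\le2^{o(m)}$, and for every fixed number $m\ge3$ of real-valued classifiers;
- any fixed relative accuracy can be reached in time polynomial in $n$ and $2^m$;
- under ETH, finding the best vote and testing a prescribed decision against all convex losses both have complexity $2^{\Theta(m^2)}$.

Two questions remain open. For complete tables, the constant in front of $m^2$ lies between $1/8$ and $1$ under SETH, and we do not determine it. Also, Theorem 6.2(ii) concerns a prescribed column. Deciding whether some column is contested might be easier.

## References

[1] A. Abboud, K. Bringmann, D. Hermelin, D. Shabtay, *SETH-based lower bounds for Subset Sum and Bicriteria Path*, SODA 2019.

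[2] E. Amaldi, V. Kann, *The complexity and approximability of finding maximum feasible subsystems of linear relations*, Theoret. Comput. Sci. 147 (1995).

[3] B. Aronov, S. Har-Peled, *On approximating the depth and related problems*, SIAM J. Comput. 38 (2008).

[4] P. Bartlett, M. Jordan, J. McAuliffe, *Convexity, classification, and risk bounds*, J. Amer. Statist. Assoc. 101 (2006).

[5] J.-M. Brossier, O. Lafitte, *Analytical study of the optimal combination of binary classifiers based on classifiers-induced partitioning of the training set*, arXiv:2607.14889 (2026).

[6] L. Chen, *On the hardness of approximate and exact (bichromatic) maximum inner product*, CCC 2018.

[7] K. Clarkson, P. Shor, *Applications of random sampling in computational geometry, II*, Discrete Comput. Geom. 4 (1989).

[8] T. Cover, *Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition*, IEEE Trans. Electron. Comput. 14 (1965).

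[9] P. Dybvig, S. Ross, *Portfolio efficient sets*, Econometrica 50 (1982).

[10] H. Edelsbrunner, J. O'Rourke, R. Seidel, *Constructing arrangements of lines and hyperplanes with applications*, SIAM J. Comput. 15 (1986).

[11] R. Ferreira Pinto Jr., D. Palit, S. Raskhodnikova, *Computational complexity in property testing*, SODA 2026.

[12] M. Fischler, R. Bolles, *Random sample consensus*, Comm. ACM 24 (1981).

[13] B. Gärtner, E. Welzl, *A simple sampling lemma: analysis and applications in geometric optimization*, Discrete Comput. Geom. 25 (2001).

[14] P. Giannopoulos, C. Knauer, G. Rote, *The parameterized complexity of some geometric problems in unbounded dimension*, IWPEC 2009.

[15] V. Guruswami, P. Raghavendra, *Hardness of learning halfspaces with noise*, SIAM J. Comput. 39 (2009).

[16] R. Impagliazzo, R. Paturi, *On the complexity of k-SAT*, J. Comput. System Sci. 62 (2001).

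[17] R. Impagliazzo, R. Paturi, F. Zane, *Which problems have strongly exponential complexity?*, J. Comput. System Sci. 63 (2001).

[18] D. Johnson, F. Preparata, *The densest hemisphere problem*, Theoret. Comput. Sci. 6 (1978).

[19] J. Matoušek, *On geometric optimization with few violated constraints*, Discrete Comput. Geom. 14 (1995).

[20] A. Munteanu, S. Omlor, J. Phillips, *Hardness of high-dimensional linear classification*, 2026.

[21] M. Pătraşcu, R. Williams, *On the possibility of faster SAT algorithms*, SODA 2010.

[22] T. Post, *Empirical tests for stochastic dominance efficiency*, J. Finance 58 (2003).

## Appendix A. Proof of Proposition 4.4

For a separable set $S$ of examples, let $\beta(S)$ be the vector of least Euclidean norm with $\beta\cdot g\ge1$ on $S$. It is computable in polynomial time.

By the optimality conditions and Carathéodory's theorem for cones, $S$ has a subset $B$ of at most $m$ examples with $\beta(B)=\beta(S)$. Call $B$ a basis. Every set between $B$ and $S$ gives the same vector.

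The algorithm first tests whether $\mathrm{opt}=0$. Otherwise it uses repeated sampling, as in [12]. For each $p=2^{-j}\ge1/(2(n+m))$ with $j\ge0$, it makes $\lceil4(22/\varepsilon)^m\rceil$ trials. A trial keeps each example independently with probability $p$, and computes $\beta(S)$ if the sample $S$ is separable. The best vote found is returned.

Write $K=\mathrm{opt}\ge1$. Let $\mathcal C$ be the set of examples classified correctly by a fixed optimal vote. Consider a value of $p$ with
$$\frac m{2(K+m)}\le p\le\frac m{K+m},$$
and put $q=\min\{1,2m/(\varepsilon K)\}$. Then $p\le q$. Considering $K\le m$ and $K>m$ separately gives $p/q\ge\varepsilon/8$.

Let $R$ keep each element of $\mathcal C$ with probability $q$. Say that $g$ violates $\beta$ if $\beta\cdot g<1$. Then
$$\mathbb E\,\#\{g\in\mathcal C:\ g\text{ violates }\beta(R)\}
=\frac{1-q}q\,\mathbb E\,\#\{g\in R:\ g\text{ violates }\beta(R\setminus\{g\})\}.$$
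Every example counted on the right belongs to every basis of $R$. The right side is therefore at most $m(1-q)/q\le\varepsilon K/2$. By Markov's inequality, $E(\beta(R))\le(1+\varepsilon)K$ with probability at least $1/2$.

Generate $S\cap\mathcal C$ by keeping each element of $R$ with probability $p/q$. It contains a chosen basis of $R$ with probability at least $(\varepsilon/8)^m$. Independently, $S\subseteq\mathcal C$ with probability $(1-p)^K\ge e^{-m}$. When both events occur, $\beta(S)=\beta(R)$.

A trial thus succeeds with probability at least $\frac12(\varepsilon/(8e))^m$. Since $8e<22$, all trials fail with probability at most $e^{-2}$. ∎

## Appendix B. Proof of Theorem 6.2(ii)

We reduce from the optimal vote problem with $m$ classifiers and $n\le2^m$ examples. By Theorem 4.2, under ETH it cannot be solved in time $2^{o(m^2)}$.

**Reformulation.** Put $r=m-1$. For $x\in\{\pm1\}^r$, define
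$$c(x)=\nu(-1,-x)-\nu(1,x),\qquad \sigma=\sum_x\nu(-1,x)-\tau.$$
Write $c(H)=\sum_{x\in H}c(x)$. For a vote without ties,
$$E(-\theta,v)=\sum_x\nu(-1,x)-c(\{x:v\cdot x<\theta\}).$$
So $\mathrm{opt}\le\tau$ exactly when $c(\{v\cdot x<\theta\})\ge\sigma$ for some $v,\theta$. The answer is immediate unless $1\le\sigma\le n$.

We can afford to try all $2^r$ sign changes of the coordinates. It is then enough to distinguish two cases:

- *Yes:* the inequality holds for some $v$ with positive coordinates and some $\theta$, without ties.
- *No:* it holds for no $v,\theta$.

**Columns with zeros.** We may build a table with columns in $\{-1,0,1\}^{D+1}$. To make it binary, replace each coordinate $\pm1$ by $\pm(1,1)$. Replace each $0$ by $(1,-1)$ or $(-1,1)$, dividing the entry equally between the two choices.

If the ternary table is positive, so is the binary one. By symmetry and uniqueness, the binary minimizer gives equal weights to the two members of each pair. Its margins are therefore those of the ternary minimizer.

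**The table.** Put $D=2r$ and $\hat x=(-x_1,x_1,\dots,-x_r,x_r)$. Define $\kappa$ on $\{-1,0,1\}^D$ by
$$\kappa(\hat x)=c(x),\qquad\kappa(-\mathbf 1)=\tfrac12-\sigma,\qquad\kappa(\mathbf 1)=\sigma-\tfrac12-\sum_xc(x),$$
and by zero elsewhere. Then $\sum\kappa=0$ and $\sum|\kappa|\le4n$.

Set
$$\delta=\frac1{10n(D+2)},\qquad\delta'=\frac\delta{3^{D+3}},\qquad A_i=2+i\delta.$$
Let $\rho$ put weight $\delta'$ on every $z\in\{-1,0,1\}^D$. For each coordinate vector $e_i$, add weight $A_i$ on $e_i$ and weight $1$ on $-e_i$. Our table is
$$\alpha(s,z)=\rho(z)+\frac{s\,\delta'}{8n}\,\kappa(z),\qquad s\in\{-1,0,1\}.$$

Its entries are positive. Its binary version has $4m-2$ classifiers and, after scaling, integer entries of $O(m)$ bits. The prescribed column is any binary version of $(1,0,\dots,0)$. Its margin is the weight $\beta_0$ of the coordinate $s$.

**The sign of $\beta_0$.** Fix an admissible $\phi$ and put $\psi=-\phi'$. Let $w$ minimize the risk of $\rho$. It is characterized by
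$$A_i\psi(w_i)-\psi(-w_i)+\delta'\sum_zz_i\,\psi(w\cdot z)=0\qquad(1\le i\le D).\tag{B.1}$$

Every $w_i$ is positive. Indeed, if $w_i\le0$, the first difference is positive. The last sum is then nonnegative, as one sees by pairing vectors that differ only in the sign of $z_i$. This contradicts (B.1).

At $(0,w)$, the risk of $\alpha$ has zero derivative in the last $D$ coordinates. Its derivative in $\beta_0$ is a negative multiple of $\sum_z\kappa(z)\psi(w\cdot z)$. By convexity, the optimal $\beta_0$ has the sign of this sum.

Put $W=\sum_iw_i$. Since $\sum\kappa=0$,
$$\sum_z\kappa(z)\psi(w\cdot z)=\int_{-W}^{W}K(\vartheta)\,d(-\psi)(\vartheta),\tag{B.2}$$
where, for $-W<\vartheta\le W$,
$$K(\vartheta)=\sum_{z:\ w\cdot z<\vartheta}\kappa(z)=c(\{x:w\cdot\hat x<\vartheta\})-\sigma+\tfrac12.$$

**The no case.** Here $K\le-\frac12$. Every admissible loss gives $\beta_0<0$, so the column is not contested.

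**The yes case.** Rescale $(v,\theta)$ so that $\|v\|_1<\frac14$ and $|\theta|<\frac12$. Choose
$$1=w_1<w_2<\dots<w_D,\qquad w_{2i}-w_{2i-1}=v_i.$$
Then $w\cdot\hat x=v\cdot x$. For this $w$, we have $K\ge\frac12$ on a small interval around $\theta$, and $K\le-\frac12$ on $[-\frac34,-\frac12]$. Let $I\subset(-\frac78,\frac78)$ be either interval. We construct a loss whose minimizer for $\rho$ is $w$ and for which $I$ determines the sign of (B.2).

Let $J$ be the continuous function equal to $1$ to the left of $I$, equal to $0$ to its right, and affine on $I$. For $y$ in the box $|y_i-i\delta|\le\delta/3$, let $f_y$ interpolate linearly the values
$$f_y(-w_i)=y_i,\qquad f_y(-\tfrac78)=0,$$
and be constant outside the range of these points. The function $f_y$ is nonincreasing. On $[-W,W]$, put
$$\psi(\vartheta)=1+J(\vartheta)+\delta'(1-\vartheta/W)+f_y(\vartheta).$$
This function is continuous and strictly decreasing, with values in $[1,3]$.

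Equations (B.1) become
$$y_i=i\delta+\delta'\Big[A_i(1-w_i/W)-(1+w_i/W)+\sum_zz_i\,\psi(w\cdot z)\Big].$$
The bracket has absolute value at most $3^{D+2}$. The right side therefore maps the box continuously into itself, and Brouwer's theorem gives a solution $y$.

Extend $\psi$ to $\mathbb R$ and integrate it as in Lemma 6.1. This gives an admissible loss whose minimizer for $\rho$ is $w$.

In (B.2), the term $J$ contributes the average of $K$ on $I$, which has absolute value at least $\frac12$. The other terms of $\psi$ contribute at most $4n(D+2)\delta=\frac25$ in absolute value. The two choices of $I$ thus give opposite signs of $\beta_0$, and the column is contested.

The reduction makes $2^{m-1}$ calls, each on a table with $4m-2$ classifiers built in time $2^{O(m)}$. An algorithm running in time $2^{o(m^2)}$ would therefore contradict ETH. ∎
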